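\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ii}{\mathrm{i}}

\title{Multi-Anchor Past-Extragradient Methods and the Oracle Complexity\\ of Variance Reduction for Generalized Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the oracle complexity of a Lipschitz, co-hypomonotone generalized equation depends on the structure of its sampling noise. The relevant object is a \emph{variance profile} $V(\lambda)$, which measures the variance of sampled differences at regularization scale $\lambda$. For every profile, any randomized algorithm needs
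\[
\Omega\Big(\frac{R}{\epsilon}\int_{\epsilon/R}^{L}\min\{n,V(\lambda)\}\,d\lambda\Big)
\]
oracle calls to reach residual $\epsilon$. Here $n\le\infty$ is the number of components, $L$ is the Lipschitz constant, and $R$ bounds the initial error. A past-extragradient method with logarithmically many moving anchors attains this bound on affine problems, up to a constant factor and an additive start-up or statistical cost. On nonlinear composite problems it loses at most one logarithm, and it loses only a constant for every power-law profile other than $1/\lambda$. The familiar factor $\sqrt n$ is one endpoint of this law: all exponents of $n$ in $[0,1/2]$ occur, and so does $\log n$. As an application, we find the optimal leading term for the nonmonotone class of Tran-Dinh and Nguyen-Trung and remove the factor $\sqrt n$ from their bound.
\end{abstract}

\section{Introduction.}
This paper asks how many samples are needed to solve the possibly nonmonotone \textbf{generalized equation}
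\begin{equation}\label{GE}
\text{find $x^\star\in\R^p$ with } 0\in\Phi x^\star,\qquad \Phi:=G+T,\qquad Gx=\E_\xi[\bG(x,\xi)].\tag{GE}
\end{equation}
The multivalued mapping $T$ is accessed through its resolvent $J_{\eta T}=(I+\eta T)^{-1}$.

In the \emph{finite-sum setting}, $\xi$ is uniform on $\{1,\dots,n\}$ and an algorithm may choose the index. In the \emph{expectation setting}, for which we write $n=\infty$, it draws independent samples and may evaluate each at several points. One evaluation of $\bG$ is one \emph{oracle call}. An \emph{$\epsilon$-solution} is a random pair $(x,v)$ with $v\in Tx$ and $\E\nm{Gx+v}^2\le\epsilon^2$.

\subsection{Problem classes and assumptions.}
The noise of one sample and of one sampled difference are measured by
\[
\sigma(x)^2:=\E_\xi\nm{\bG(x,\xi)-Gx}^2,\qquad
d(x,y)^2:=\E_\xi\nm{\bG(x,\xi)-\bG(y,\xi)-(Gx-Gy)}^2 .
\]
Thus $d$ is a pseudometric and $|\sigma(x)-\sigma(y)|\le d(x,y)$. For two points $(x,w_x)$ and $(y,w_y)$ of the graph of $\Phi$, we write $\Delta x=x-y$ and $\Delta w=w_x-w_y$.

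\begin{assumption}[Oracle and initial point]\label{A1}
The oracle is unbiased and $\sigma$ is finite. A pair $(x^0,v^0)$ with $v^0\in Tx^0$ is given. Some solution $x^\star$ satisfies $\nm{x^0-x^\star}+\nm{Gx^0+v^0}/L\le R$ and $\sigma(x^\star)\le\sigma_\star$.
\end{assumption}

\begin{assumption}[Lipschitz continuity and co-hypomonotonicity]\label{A2}
$G$ is $L$-Lipschitz, and $\ip{\Delta w,\Delta x}\ge-\rho\nm{\Delta w}^2$ on the graph of $\Phi$, with $\rho\ge0$. For some $\eta>0$, $\tau\in(0,1)$ and $L_T\ge1$, the resolvent $J_{\eta T}$ is defined everywhere and $L_T$-Lipschitz, and
\[
\eta LL_T\le1-\tau,\qquad (\eta-\rho)L\ge\tau .
\]
\end{assumption}

The requirement on $\eta$ holds in two standard cases.
\begin{itemize}
\item If $T$ is maximally monotone and $\rho L<1$, take $\eta=(1+\rho L)/(2L)$ and $\tau=(1-\rho L)/2$.
\item If $\rho L\le1/8$, it suffices that $J_{\eta T}$ has full domain for $\eta=1/(4L)$. Indeed, $\eta\ge2\rho$ gives $\nm{\Delta x+\eta\Delta w}\ge\nm{\Delta x}$, so we may take $L_T=4/3$ and $\tau=1/8$.
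\end{itemize}

\begin{assumption}[Variance profile]\label{A3}
On the graph of $\Phi$,
\begin{equation}\label{profile}
d(x,y)^2\le V(\lambda)\big(\nm{\Delta w}^2+\lambda^2\nm{\Delta x}^2\big)\qquad\text{for all }\lambda\in(0,L],
\end{equation}
where $V$ is a \emph{profile}: $V\ge1$, $V$ is nonincreasing, and $\lambda^2V(\lambda)$ is nondecreasing.
\end{assumption}

The shape conditions cost nothing. If \eqref{profile} holds for one $\lambda$ with a finite constant, then the smallest function $V\ge1$ satisfying \eqref{profile} is a profile. We call \eqref{GE} \emph{affine} if $T=0$ and every $\bG(\cdot,\xi)$ is affine. We also treat the condition of Tran-Dinh and Nguyen-Trung \cite{TN}: for some $0<\rho_c\le\rho$,
\begin{equation}\label{TN}
\ip{\Delta w,\Delta x}\ge-\rho\nm{\Delta w}^2+\rho_c\,\E_\xi\nm{\bG(x,\xi)-\bG(y,\xi)}^2 .
\end{equation}

Throughout, $0<\epsilon\le LR/36$. With $V_n:=\min\{n,V\}$, our bounds are stated in terms of
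\begin{equation}\label{IJ}
\Ic:=\int_{\epsilon/R}^LV_n(\lambda)\,d\lambda,\qquad
\Jc:=\Big(\int_{\epsilon/R}^L\sqrt{V_n(\lambda)/\lambda}\;d\lambda\Big)^2 .
\end{equation}

\subsection{Motivation and challenges.}
Condition \eqref{TN} was introduced to make control variates work in an accelerated method for nonmonotone problems. It gave the complexity $O(n\log n+\sqrt n/\epsilon)$. The same factor $\sqrt n$ appears under average co-coercivity \cite{CAD} and under mean-square Lipschitz continuity \cite{CAD,Zhou}. These results do not tell us what a structural condition on the noise is worth, or which property of a problem forces $\sqrt n$.

The main obstacle is rotation. A stochastic method must absorb its noise through the decrease of a Lyapunov function. For a skew operator the term $\ip{\Delta w,\Delta x}$ supplies no decrease. An extragradient step supplies some at scale $L$, and a pull toward a snapshot \cite{AM} supplies some at one further scale. The noise, however, can be present at all scales at once.

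\subsection{Goal and approach.}
We address the following question: \emph{what is the optimal oracle complexity of \eqref{GE} as a function of the entire noise structure?}

Our method pulls the iterate toward moving averages of its past, one for each dyadic time scale. We bound the noise by chaining through resolvents of $\Phi$, which appear only in the analysis. For the lower bound we build affine problems whose noise always points in new directions. The error of an algorithm then becomes a polynomial, and subharmonicity limits how small it can be.

\subsection{Contributions.}
\begin{itemize}
\item[(a)] We solve \eqref{GE} with $O(\sigma_\star^2/\epsilon^2+\Jc R/\epsilon)$ calls in the expectation setting and $O(n\log\log n+\Jc R/\epsilon)$ calls for finite sums. For affine problems, $\Ic$ replaces $\Jc$ (Theorem~\ref{upper}).
\item[(b)] For every profile, we prove the lower bound $\Omega(\min\{n,\sigma_\star^2/\epsilon^2\}+\Ic R/\epsilon)$ against all randomized algorithms (Theorem~\ref{lower}).
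\item[(c)] For $V(\lambda)=(L/\lambda)^\nu$, the optimal finite-sum factor is $1$ if $\nu<1$ and $n^{1-1/\nu}$ if $1<\nu\le2$. At $\nu=1$ it is $\log n$ for affine problems (Corollary~\ref{power}).
\item[(d)] Under \eqref{TN} and mean-square Lipschitz continuity, the optimal leading term is $\min\{1/\rho_c,\sqrt nL,L^2R/\epsilon\}R/\epsilon$ (Corollary~\ref{corTN}).
\end{itemize}
Two gaps remain. For nonlinear problems with a profile close to $1/\lambda$ over many scales, our bounds differ by up to one logarithm. For finite sums, the additive terms differ by a factor $\log\log n$. Unlike the method of \cite{TN}, ours has nested loops and needs the target accuracy in advance. It also uses the profile.

\subsection{Related work and comparison.}
\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Paper & Assumptions & Finite sum & Expectation\\\hline
\cite{CAD} & monotone, mean-square Lipschitz & $\widetilde O(n+\sqrt n/\epsilon)$ & --\\
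\cite{Zhou} & monotone, mean-square Lipschitz & $O(n+\sqrt n/\epsilon)$ & --\\
\cite{LK} & monotone, mean-square Lipschitz & -- & $O((1+\sigma^2)/\epsilon^2)$\\
\cite{YL} & co-coercive in expectation & -- & $O(\epsilon^{-1}+\sigma^2\epsilon^{-2}\log^2\epsilon^{-1})$\\
\cite{TN} & condition \eqref{TN} & $O(n\log n+\sqrt n/\epsilon)$ & $\widetilde O(\epsilon^{-3})$, announced\\\hline
Here & condition \eqref{TN} & $O(n\log\log n+1/\epsilon)$ & $\Theta(\sigma_\star^2/\epsilon^2+1/\epsilon)$\\
Here & any profile & $O(n\log\log n+\Jc/\epsilon)$ & $O(\sigma_\star^2/\epsilon^2+\Jc/\epsilon)$\\
Here & any profile, affine & $O(n\log\log n+\Ic/\epsilon)$ & $\Theta(\sigma_\star^2/\epsilon^2+\Ic/\epsilon)$\\\hline
\end{tabular}
\caption{Residual complexity for fixed $L$, $R$ and $\rho_c$. Here $\sigma^2$ bounds the variance everywhere.}
\end{table}

\noindent\textbf{(a) Noise models.} Under a uniform variance bound and no control of differences, near-optimal residual bounds are given in \cite{CL,Ala}. That model is incomparable with ours. Conditions of strong-growth type are studied in \cite{NDDG}, among others. They correspond to a single scale. For mean-square Lipschitz sums, the additive term $n$ of \cite{Zhou} is smaller than ours.

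\smallskip\noindent\textbf{(b) Algorithmic ingredients.} We use Popov's step \cite{Popov}, as \cite{TN} does, and our anchors extend the single anchor of \cite{AM}. Reaching the range $\rho L<1$ through the resolvent of $\Phi$ follows \cite{AKW}. Acceleration by recursive regularization is due to \cite{AZ,CL,LOZ}, and carrying an operator estimate between its stages is due to Zhou \cite{Zhou}. Our finite-sum reduction uses inexact proximal steps \cite{SS,CAD} and a doubly logarithmic start in the spirit of \cite{SJM}. Lemma~\ref{scales}(b) is a stochastic relative of Br\'ezis's comparison of resolvents with trajectories \cite{Bre}. To our knowledge, the profile, the multi-anchor analysis and the integral lower bound are new.

\smallskip\noindent\textbf{(c) Lower bounds.} The finite-sum bounds of \cite{HXZ,Zhou} concern linear-span algorithms, and \cite{Zhou} asks whether this restriction can be removed. Theorem~\ref{lower} removes it for algorithms with a fixed budget. We use the random-rotation reduction from adaptive to Krylov-type methods, see \cite{Chewi}. Polynomial methods for finite sums and for games appear in \cite{AS} and \cite{Azi}.

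\subsection{Paper organization.}
Section~\ref{sec:pre} gives preliminaries and examples. Section~\ref{sec:alg} presents the method and its complexity, and Section~\ref{sec:low} the lower bound and its consequences. Section~\ref{sec:proofs} contains the proofs. Three technical lemmas are proved in the appendix.

\section{Background, Preliminaries, and Examples.}\label{sec:pre}

\subsection{Notation and coordinates on the graph.}
We write $\nm{X}_2=(\E\nm X^2)^{1/2}$. The letter $C$ denotes constants that depend only on $\tau$. In the lower bounds it denotes absolute constants. When describing and analyzing the algorithm, we rescale $\Phi$ so that $L=1$. Then $\tau\le\beta\le\eta\le1$, where $\beta:=\eta-\rho$.

To a pair $(y,v)$ with $v\in Ty$ we attach the \emph{coordinate} $u=y+\eta(Gy+v)$, and we put $Au:=Gy+v$. Every $u\in\R^p$ is the coordinate of exactly one pair, because $y\mapsto J_{\eta T}(u-\eta Gy)$ is a contraction. We have $Ax^\star=0$ and
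\begin{equation}\label{coco}
\ip{Au-Au',u-u'}=\ip{\Delta w,\Delta y}+\eta\nm{\Delta w}^2\ge\beta\nm{Au-Au'}^2 .
\end{equation}
In particular $A$ is monotone and Lipschitz. So each operator $B=A+\mu(\cdot-c)$ with $\mu>0$ has a unique zero $\hat u$, and
\begin{equation}\label{expand}
\nm{Bu-Bu'}^2\ge\nm{Au-Au'}^2+\mu^2\nm{u-u'}^2 .
\end{equation}
If $c=x^0$, firm nonexpansiveness of $(I+A/\mu)^{-1}$ gives $\nm{\hat u-x^\star}\le R$ and $\nm{A\hat u}\le\mu R$. For this center, therefore,
\begin{equation}\label{reg}
\nm{Bu}_2\le\mu R\quad\Longrightarrow\quad\nm{Au}_2\le2\mu R\ \text{ and }\ \nm{u-x^\star}_2\le2R .
\end{equation}

We regard $d$ and $\sigma$ as functions of coordinates. Since $\nm{\Delta y}^2\le\nm{u-u'}^2+\nm{Au-Au'}^2$, Assumption~\ref{A3} gives
\begin{equation}\label{prof2}
d(u,u')^2\le2V(\lambda)\big(\nm{Au-Au'}^2+\lambda^2\nm{u-u'}^2\big),\qquad 0<\lambda\le1 .
\end{equation}
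Likewise, \eqref{TN} and the identity in \eqref{coco} give
\begin{equation}\label{TN2}
d(u,u')^2\le\rho_c^{-1}\ip{Au-Au',u-u'} .
\end{equation}

\subsection{Examples of profiles.}
\noindent\textbf{(a) Mean-square Lipschitz continuity.} If $\E_\xi\nm{\bG(x,\xi)-\bG(y,\xi)}^2\le L^2\nm{\Delta x}^2$, we may take $V(\lambda)=L^2/\lambda^2$.

\smallskip\noindent\textbf{(b) Bounded diversity.} If in addition $T=0$ and $d(x,y)^2\le D\nm{Gx-Gy}^2$ with $D\ge1$, as in one of the examples of \cite{TN}, we may take $V(\lambda)=\min\{D,L^2/\lambda^2\}$.

\smallskip\noindent\textbf{(c) Power laws.} If $d(x,y)^2\le L^\nu\nm{\Delta w}^{2-\nu}\nm{\Delta x}^\nu$ with $\nu\in[0,2]$, Young's inequality gives $V(\lambda)=(L/\lambda)^\nu$. The case $\nu=1$ relaxes average co-coercivity by replacing the inner product with a product of norms, so it admits skew operators.

\smallskip\noindent\textbf{(d) Instrumental variables.} Let $a,z$ be random vectors of norm at most one and let $K=\E[za^\top]$. Consider the bilinear game $\min_x\max_y\ip{Kx-h,y}$, sampled through $za^\top$. Suppose that $\E[aa^\top]\preceq k(K^\top K)^{1-\nu/2}$ and $\E[zz^\top]\preceq k(KK^\top)^{1-\nu/2}$, with $k\ge1$ and $\nu\in[1,2]$. H\"older's inequality gives (c) with $L=1$ and an extra factor $k$. Thus $V(\lambda)=k\lambda^{-\nu}$, however ill-conditioned $K$ is.

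\section{The Multi-Anchor Past-Extragradient Method.}\label{sec:alg}

\subsection{The proposed algorithm.}
Put $\lambda_j=2^{-j}$ and $a_j=\lambda_jV(\lambda_j)$. For $\mu=2^{-J}$ we define a number $\Lambda(\mu)\ge1$ and weights $m_1,\dots,m_J$ as follows. All sums run over $0\le i\le J$.
\[
\begin{array}{lll}
\text{(i) general problems:}&\Lambda(\mu)=\big(\sum_i\sqrt{a_i}\big)^2,&m_j=\sqrt{a_j/\Lambda(\mu)};\\[2pt]
\text{(ii) affine problems:}&\Lambda(\mu)=\sum_ia_i,&m_j=a_j/\Lambda(\mu);\\[2pt]
\text{(iii) under \eqref{TN}:}&\Lambda(\mu)=1+1/\rho_c,&m_j=0.
\end{array}
\]
Set $m_0=1-\sum_{j\ge1}m_j\lambda_j$ and $\alpha_j=m_j\lambda_j$. Then $\sum_j\alpha_j=1$, $m_0\ge1/2$ and $\sum_jm_j\le2$. In cases (i) and (ii), $m_0$ is at least the value that the formula for $m_j$ gives at $j=0$.

\smallskip\noindent\textbf{One stage.} The inputs are an oracle, $\mu=2^{-J}$, a center $c$, a pair $(y_0,v_0)$ with $v_0\in Ty_0$, and numbers $M\ge1$ and $\Lambda\ge\Lambda(\mu)$. Let $K=\lceil M/\mu\rceil$ and $b=\lceil M\Lambda\rceil$. Let $\widetilde G_k$ be the mean of $b$ fresh oracle samples at $y_k$, where $y_{-1}:=y_0$. Start all anchors at $z^j_0=y_0+\eta(\widetilde G_{-1}+v_0)$. For $k=0,\dots,K-1$, compute
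\begin{equation}\label{MAPEG}
\left\{\begin{aligned}
z_k&=\textstyle\sum_{j=0}^J\alpha_jz_k^j,\\
y_k&=J_{\eta T}(z_k-\eta\widetilde G_{k-1}),\qquad v_k=(z_k-y_k)/\eta-\widetilde G_{k-1},\\
q_k&=z_k-\gamma\big(\widetilde G_k+v_k+\mu(z_k-c)\big),\\
z_{k+1}^j&=(1-\lambda_j)z_k^j+\lambda_jq_k\qquad(0\le j\le J).
\end{aligned}\right.\tag{MAPEG}
\end{equation}
At $k=0$ the second line reproduces the input pair. The stepsize $\gamma$ is a small constant depending only on $\tau$. The stage returns $(y_k,v_k)$ for a uniformly random $k<K$.

\smallskip\noindent\textbf{The routine \textsc{Solve}.} It has the same inputs and runs stages $s=0,\dots,J$. Stage $s$ uses $\mu_s=2^s\mu$, a center $c_s$ and an oracle $\bG_s$, where $c_0=c$ and $\bG_0=\bG$. Each stage after the first starts from the previous output. When stage $s$ returns $(y^s,v^s)$, let $\widehat G_s$ be the mean of $\lceil M\Lambda/\mu_s\rceil$ fresh samples of $\bG_s(y^s,\cdot)$, and set
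\begin{equation}\label{restart}
\bG_{s+1}(y,\xi)=\bG(y,\xi)-\bG(y^s,\xi)+\widehat G_s,\qquad
c_{s+1}=\tfrac12\big(c_s+y^s+\eta(\widehat G_s+v^s)\big).
\end{equation}
The routine returns $(y^J,v^J)$.

In the expectation setting, the method is one call of \textsc{Solve}. For finite sums, we use \textsc{Solve} to compute inexact proximal steps. The parameters are given in Subsection~\ref{sec:pf1}.

\subsection{Main result 1: Oracle complexity of the method.}
\begin{theorem}\label{upper}
Let Assumptions~\ref{A1} and \ref{A2} hold. Define $\Vc$ in one of the following ways:
\begin{itemize}
\item[\textup{(i)}] $\Vc=\Jc$, if Assumption~\ref{A3} holds;
\item[\textup{(ii)}] $\Vc=\Ic$, if Assumption~\ref{A3} holds and the problem is affine;
\item[\textup{(iii)}] $\Vc=L+1/\rho_c$, if \eqref{TN} holds.
\end{itemize}
Then an $\epsilon$-solution can be computed with at most $CLR/\epsilon$ evaluations of $J_{\eta T}$ and at most
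\begin{itemize}
\item[\textup{(a)}] $C(\sigma_\star^2/\epsilon^2+\Vc R/\epsilon)$ oracle calls in the expectation setting;
\item[\textup{(b)}] $C(n\log\log(16n)+\Vc R/\epsilon)$ oracle calls in the finite-sum setting, for any $\sigma_\star$.
\end{itemize}
\end{theorem}

\section{Lower Bounds and Optimal Complexity.}\label{sec:low}

\subsection{Main result 2: A lower bound for every profile.}
In the next theorem, algorithms may be adaptive and randomized, and may query and return arbitrary points. As usual for dimension-free bounds, the dimension of the hard instance grows with the budget.

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Fix $n\le\infty$, $\sigma_\star\ge0$ and a profile $V$. Suppose that an algorithm finds an $\epsilon$-solution with $N$ oracle calls for every monotone, $L$-Lipschitz affine problem satisfying Assumptions~\ref{A1} and \ref{A3}. Then
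\[
N\ge c_0\Big(\min\Big\{n,\frac{\sigma_\star^2}{\epsilon^2}\Big\}+\frac R\epsilon\int_{\epsilon/R}^L\min\{n,V(\lambda)\}\,d\lambda\Big).
\]
\end{theorem}

\subsection{Optimal complexity for concrete classes.}
\begin{corollary}\label{power}
For affine problems with any profile, the optimal complexity is $\Theta(\sigma_\star^2/\epsilon^2+\Ic R/\epsilon)$ in the expectation setting. For finite sums it is $\Theta(\Ic R/\epsilon)$ whenever $\Ic R/\epsilon\ge n\log\log(16n)$. For general problems the same holds up to a factor $C\log(2\min\{n,LR/\epsilon\})$.

For the following profiles and all sufficiently small $\epsilon$, the term $\Ic R/\epsilon$ has the order shown, where $\kappa=LR/\epsilon$ and constants may depend on $\nu$.
\[
\begin{array}{l|c|c}
V(\lambda)&\text{finite sum}&\text{expectation}\\\hline
(L/\lambda)^\nu,\ 0\le\nu<1&\kappa&\kappa\\
L/\lambda&\kappa\log(2n)&\kappa\log\kappa\\
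(L/\lambda)^\nu,\ 1<\nu\le2&n^{1-1/\nu}\kappa&\kappa^\nu\\
\min\{D,L^2/\lambda^2\}&\sqrt{\min\{D,n\}}\,\kappa&\sqrt D\,\kappa
\end{array}
\]
In every row except the second, the order is also optimal for general problems.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{upper} and \ref{lower}. The range $\lambda\le L/n$ contributes at most $2\sqrt L$ to $\sqrt\Jc$, and $\Ic\ge L/2$. The Cauchy--Schwarz inequality on the remaining range gives $\Jc\le C\Ic\log(2\min\{n,LR/\epsilon\})$. The table follows by integration in \eqref{IJ}, which also gives $\Jc=\Theta(\Ic)$ outside the second row.
\end{proof}

\begin{corollary}\label{corTN}
Consider problems that satisfy Assumption~\ref{A1}, mean-square $L$-Lipschitz continuity, and \eqref{TN} with $\rho L\le1/8$. Suppose that $J_{T/(4L)}$ has full domain. Then the bounds of Theorems~\ref{upper} and \ref{lower} hold for this class with absolute constants, with both $\Vc$ and $\Ic$ replaced by
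\[
\Vc_c:=\min\{1/\rho_c,\ \sqrt nL,\ L^2R/\epsilon\}.
\]
\end{corollary}

\begin{proof}
For the upper bound, take the better of case (iii) and case (i) with $V=L^2/\lambda^2$. The lower bound is Step 5 in Subsection~\ref{sec:pf2}.
\end{proof}

The range $\rho L\le1/8$ contains the range allowed in \cite{TN}. For fixed $L$ and $\rho_c$, their term $\sqrt n/\epsilon$ becomes $1/\epsilon$.

\section{The Detailed Proofs of Theorems~\ref{upper} and \ref{lower}.}\label{sec:proofs}

\subsection{Key technical lemmas.}
Consider one stage with an unbiased oracle. Let $B=A+\mu(\cdot-c)$, with zero $\hat u$, and let $u_k$ be the coordinate of $(y_k,v_k)$. Define
\[
e_k=\widetilde G_k-Gy_k,\qquad\delta_k=u_k-z_k,\qquad g_k=Au_k+\mu(z_k-c),
\]
so that $q_k=z_k-\gamma(g_k+e_k)$. Let $\mathcal F_k$ be generated by $e_{-1},\dots,e_{k-1}$. Then $z^j_k$, $u_k$ and $g_k$ are $\mathcal F_k$-measurable, $\E[e_k\mid\mathcal F_k]=0$, and $\E[\nm{e_k}^2\mid\mathcal F_k]=\sigma(u_k)^2/b$.

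For a random sequence $x$, put $|x|^2=\sum_{k=0}^{K-1}\E\nm{x_k}^2$. We use the quantities
\[
\Ec_k(x)=\sum_jm_j\nm{z_k^j-x}^2,\qquad
\Bc=\nm{u_0-\hat u}^2+|e|^2,\qquad
W_j=\Bc+\lambda_j|q-z^j|^2 .
\]
All second moments are finite, because the updates are Lipschitz and $\sigma$ grows at most linearly in $u$.

\begin{lemma}[Energy]\label{energy}
For a sufficiently small constant $\gamma=\gamma(\tau)$, the following hold.
\begin{itemize}
\item[\textup{(a)}] There are numbers $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k\le C\Bc$ such that, for every square-integrable $\mathcal F_k$-measurable $x$,
\[
2\gamma\E\ip{Bx,z_k-x}\le\E[\Ec_k(x)-\Ec_{k+1}(x)]+\varepsilon_k .
\]
\item[\textup{(b)}] Each of the following is at most $C\Bc$:
\[
\sum_k\E\ip{Au_k-A\hat u,u_k-\hat u},\quad\mu|z-\hat u|^2,\quad|g|^2,\quad|\delta|^2,\quad\sum_jm_jW_j,\quad\max_{j,\,k\le K}\E\nm{z^j_k-\hat u}^2 .
\]
\end{itemize}
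\end{lemma}

In the next two lemmas we translate coordinates so that $\hat u=0$. We extend all sequences by zero outside $0\le k<K$, and let $|\cdot|$ sum over all integers. Let $(Ux)_k=x_{k+1}$ and $P_j=(I+B/\lambda_j)^{-1}$.

\begin{lemma}[One estimate per scale]\label{scales}
Let $0\le j\le J$ and $t=2^j$. Then
\[
\textup{(a)}\ \ \sum_im_i|U^hz^i-z^i|^2\le CtW_j\quad(0\le h\le t),\qquad\quad
\textup{(b)}\ \ |z-P_jz|^2\le CtW_j .
\]
\end{lemma}

Both lemmas are proved in the appendix. They lead to the central estimate.

\begin{lemma}[Noise along the trajectory]\label{noise}
In each of the cases \textup{(i)--(iii)}, $\sum_{k<K}\E\,d(u_k,\hat u)^2\le C\Lambda(\mu)\Bc$.
\end{lemma}

\begin{proof}
\textbf{Case (i).} By \eqref{expand} and \eqref{prof2}, whenever $\lambda\le\min\{1,\mu+\lambda'\}$,
\[
d(u,u')\le\sqrt{2V(\lambda)}\,\nm{(B+\lambda'I)u-(B+\lambda'I)u'} .
\]
We apply this along the chain $u_k,\,P_0z_k,\dots,P_Jz_k,\,\hat u$. For the first link take $\lambda=\lambda'=1$. For the link ending at $P_jz_k$, $j\ge1$, take $\lambda=\lambda'=\lambda_{j-1}$. For the last link take $\lambda=\mu$ and $\lambda'=0$. Since $BP_jz=\lambda_j(z-P_jz)$, the vectors inside the norm are, respectively,
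\[
g_k+(1+\mu)\delta_k,\qquad\lambda_j(z_k-P_jz_k),\qquad\lambda_J(z_k-P_Jz_k).
\]
By Lemmas~\ref{energy}(b) and \ref{scales}(b), and then the Cauchy--Schwarz inequality,
\[
\sum_k\E\,d(u_k,\hat u)^2\le C\Big(\sum_j\sqrt{a_jW_j}\Big)^2\le C\sum_j\frac{a_j}{m_j}\sum_jm_jW_j\le C\Lambda(\mu)\Bc .
\]

\textbf{Case (ii).} Now $B$ is linear, and $d(u,0)=\nm{Nu}$ for a linear map $N$ into a Hilbert space. By \eqref{expand} and \eqref{prof2},
\begin{equation}\label{linN}
\nm{Nx}^2\le2V(\lambda_j)\big(\nm{Bx}^2+\lambda_j^2\nm x^2\big),\qquad\nm{Nx}^2\le2V(\mu)\nm{Bx}^2 .
\end{equation}
For $t=2^j$, let $S_j=t^{-1}\sum_{h<t}U^h$ and $Q_j=\frac12(I-U^t)S_j$. Since $S_{j+1}=\frac12(I+U^t)S_j$, the parallelogram law gives
\begin{equation}\label{haar}
|Nu|^2=\sum_{j<J}|NQ_ju|^2+|NS_Ju|^2 .
\end{equation}

Put $\bar z=\sum_im_iz^i$. The anchor updates give $\gamma(g+e)=\bar z-U\bar z+\iota$, where $\iota$ is supported on $k\in\{-1,K-1\}$ and $|\iota|^2\le C\Bc$. We bound the averages of these terms as follows.
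\begin{itemize}
\item The $e_k$ are orthogonal, so $|S_je|^2=\lambda_j|e|^2$.
\item The support of $\iota$ has two points, so $|S_j\iota|^2\le2\lambda_j|\iota|^2$.
\item By Lemma~\ref{scales}(a), $|S_j(\bar z-U\bar z)|^2=\lambda_j^2|\bar z-U^t\bar z|^2\le C\lambda_jW_j$.
\end{itemize}
As $Bu=g+\mu\delta$ and $\mu\le\lambda_j$, it follows that $|Q_jBu|^2\le|S_jBu|^2\le C\lambda_jW_j$. Also $|Q_ju|\le|U^tz-z|+|\delta|$, so $\lambda_j^2|Q_ju|^2\le C\lambda_jW_j$. Now \eqref{linN} and \eqref{haar} give
\[
|Nu|^2\le C\sum_ja_jW_j\le C\Lambda(\mu)\sum_jm_jW_j\le C\Lambda(\mu)\Bc .
\]

\textbf{Case (iii).} Combine \eqref{TN2} with Lemma~\ref{energy}(b).
\end{proof}

In all three cases, \eqref{prof2} or \eqref{TN2} shows that for dyadic $\lambda\in[\mu,1]$ and $\Lambda\ge\Lambda(\mu)$,
\begin{equation}\label{P}
(\lambda/\Lambda)\,d(u,u')^2\le2\big(\nm{Au-Au'}^2+\lambda^2\nm{u-u'}^2\big).
\end{equation}

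\begin{lemma}[The routine \textsc{Solve}]\label{solve}
Let $u_0$ be the coordinate of the input pair, and put $\Pi=\mu\nm{u_0-\hat u}+\sqrt{\mu/\Lambda}\,\sigma(\hat u)$. For a sufficiently large constant $M=M(\tau)$, the output $u$ of \textsc{Solve} satisfies $\nm{Bu}_2\le\Pi/12$. The routine uses at most $C\Lambda/\mu$ oracle calls and $C/\mu$ resolvent evaluations.
\end{lemma}

\begin{proof}
In this proof, $C$ does not depend on $M$.

\textbf{Step 1 (One stage).} Since $\sigma(u_k)\le\sigma(\hat u)+d(u_k,\hat u)$, Lemma~\ref{noise} gives $|e|^2\le C\Bc/M+2K\sigma(\hat u)^2/b$. For large $M$ this implies $\Bc\le2\nm{u_0-\hat u}^2+4K\sigma(\hat u)^2/b$. By Lemmas~\ref{energy}(b) and \ref{noise}, the output $u$ of the stage satisfies
\begin{equation}\label{stage}
\E\Big[\mu^2\nm{u-\hat u}^2+\frac\mu\Lambda d(u,\hat u)^2\Big]\le\frac{C\mu\Bc}K\le\frac CM\Pi^2 .
\end{equation}

\textbf{Step 2 (The shifted problems).} Given the past, $\bG_s$ is an unbiased oracle for $G+\bar e_s$, where $\bar e_0=0$ and $\bar e_{s+1}=\widehat G_s-Gy^s$. This constant shift preserves $d$ and all conditions on differences, and it translates coordinates by $\eta\bar e_s$. So \eqref{stage} applies to stage $s$, with $\hat u$ replaced by the zero $\hat u_s$ of
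\[
B_su=Au+\bar e_s+\mu_s(u+\eta\bar e_s-c_s).
\]
Let $u^s$ be the output of stage $s$, let $\Pi_s$ be its value of $\Pi$, and put $p_s=M^{-1/2}\nm{\Pi_s}_2$. The standard deviation of $\bG_{s+1}$ at $u$ is $\sigma_{s+1}(u)=d(u,u^s)$. Hence
\[
\Pi_{s+1}=\mu_{s+1}\nm{u^s-\hat u_{s+1}}+\sqrt{\mu_{s+1}/\Lambda}\;d(u^s,\hat u_{s+1}).
\]

\textbf{Step 3 (Contraction).} The batch size of $\widehat G_s$, the bound $\sigma_s(u^s)\le\sigma_s(\hat u_s)+d(u^s,\hat u_s)$ and \eqref{stage} give $\nm{\bar e_{s+1}-\bar e_s}_2\le Cp_s$. From \eqref{restart},
\[
B_{s+1}u-B_su=(1+\eta\mu_s)(\bar e_{s+1}-\bar e_s)+\mu_s(u-u^s).
\]
Taking $u=\hat u_s$ gives $\nm{B_{s+1}\hat u_s}_2\le Cp_s$. By \eqref{expand},
\begin{equation}\label{move}
\nm{A\hat u_{s+1}-A\hat u_s}_2+\mu_{s+1}\nm{\hat u_{s+1}-\hat u_s}_2\le Cp_s .
\end{equation}
Together, \eqref{P}, \eqref{stage} and \eqref{move} show that $\nm{\Pi_{s+1}}_2\le Cp_s$. Thus $p_{s+1}\le p_s/2$ for large $M$.

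Finally, $B\hat u_0=0$, $B$ is $C$-Lipschitz and $\mu_J=1$. Therefore
\[
\nm{Bu^J}_2\le C\nm{u^J-\hat u_J}_2+\sum_{s<J}\nm{B\hat u_{s+1}-B\hat u_s}_2\le C\sum_sp_s\le CM^{-1/2}\Pi .
\]
Stage $s$ uses $O(M^2\Lambda/\mu_s)$ oracle calls and $O(M/\mu_s)$ resolvents. Both counts sum geometrically.
\end{proof}

\subsection{The proof of Theorem~\ref{upper}.}\label{sec:pf1}
Let $\mu_\epsilon$ be the power of two in $(\epsilon/(4R),\epsilon/(2R)]$. Every profile satisfies $V(\lambda)\le V(\lambda/2)\le4V(\lambda)$. So dyadic sums are comparable with the integrals in \eqref{IJ}.

\smallskip\noindent\textbf{Step 1 (The expectation setting).} Here $\Lambda(\mu_\epsilon)\le C\Vc$. Run \textsc{Solve} from $(x^0,v^0)$ with $\mu=\mu_\epsilon$, $c=x^0$ and $\Lambda=\Lambda(\mu)+\sigma_\star^2/(\mu R^2)$. We have $\nm{u_0-\hat u}\le2R$ and $\sigma(\hat u)\le\sigma_\star+d(\hat u,x^\star)$, so \eqref{P} gives $\Pi\le5\mu R$. By Lemma~\ref{solve} and \eqref{reg}, $\nm{Au}_2\le2\mu R\le\epsilon$. The cost $C\Lambda/\mu$ proves (a).

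\smallskip\noindent\textbf{Step 2 (A switching scale for finite sums).} If $n\le C\Vc$, apply Step 1 with the exact oracle $G$, for which $d=\sigma=0$ and $V\equiv1$. This costs $CnR/\epsilon$ calls and proves (b). In cases (i) and (ii), this covers $V(1)>n$.

Otherwise, let $\alpha$ be the smallest dyadic number in $[\mu_\epsilon,1]$ with $V(\alpha)\le n$. In case (iii), let $\alpha=\mu_\epsilon$. Then $\Lambda(\alpha)\le C\Vc$. If $\alpha>\mu_\epsilon$, then also $n\alpha\le4\alpha V(\alpha)\le4\Lambda(\alpha)$. Let $\lambda$ be the smallest power of two that is at least $\max\{\alpha,\Lambda(\alpha)/n\}$. If $\lambda>1$, then again $n\le C\Vc$. So we may assume that
\begin{equation}\label{switch}
\max\{\mu_\epsilon,1/n\}\le\lambda\le1,\qquad\Lambda(\lambda)\le n\lambda\le C(\Vc+n\mu_\epsilon).
\end{equation}

A \emph{centered call} at a dyadic scale $\mu\ge\lambda$, from a pair $(\tilde y,\tilde v)$ with coordinate $\tilde u$, works as follows. It computes $G\tilde y$ exactly. It then runs \textsc{Solve} from that pair, with $\Lambda=n\mu$ and the oracle $\bG(y,\xi)-\bG(\tilde y,\xi)+G\tilde y$. For this oracle $\sigma(u)=d(u,\tilde u)$. The call costs $Cn$ oracle calls.

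\smallskip\noindent\textbf{Step 3 (Start-up).} Let $h_0=\log_2(1/\lambda)$, $h_{t+1}=\lfloor h_t/2\rfloor$ and $\mu^{(t)}=2^{h_t}\lambda$. We maintain a point $u^{(t)}$ with
\[
\nm{Au^{(t)}}_2\le2\mu^{(t)}R,\qquad\nm{u^{(t)}-x^\star}_2\le2R .
\]
The initial pair qualifies for $t=0$. To obtain $u^{(t+1)}$, make a centered call from $u^{(t)}$ with $\mu=\mu^{(t+1)}$ and $c=x^0$. Apply \eqref{P} at scale $\mu^{(t)}$ with $\Lambda=n\lambda$, and use $\lambda\mu^{(t)}\le2\mu^2$. This gives
\[
\E\,d(u^{(t)},\hat u)^2\le36n\lambda\mu^{(t)}R^2\le72n\mu^2R^2 .
\]
Hence $\nm\Pi_2\le(3+\sqrt{72})\mu R\le12\mu R$, and Lemma~\ref{solve} with \eqref{reg} restores the invariant. After $O(\log\log(16n))$ rounds we reach $h_t=0$.

\smallskip\noindent\textbf{Step 4 (The outer loop).} The operator $A'=I-(I+A/\lambda)^{-1}$ is $1$-co-coercive and vanishes at $x^\star$. For any pair with coordinate $u$, one full evaluation of $G$ gives both $u'=u+Au/\lambda$ and $A'u'=Au/\lambda$ exactly.

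We run the noiseless version of \textsc{Solve} on $A'$, with initial regularization $\mu'=\mu_\epsilon/\lambda$, center $x^0$ and the single weight $m_0=1$. Explicitly, stage $s$ starts at $z_0=u_0'$ and iterates
\[
z_{k+1}=z_k-\gamma\big(A'u_k'+\mu_s'(z_k-c_s)\big).
\]
It returns a random $u_k'$, and the next center is the midpoint of $c_s$ and that point. For $k\ge1$, the point $u_k$ is the result of a centered call from $u_{k-1}$ at scale $\lambda$ with center $z_k$.

Put $B^k=A+\lambda(\cdot-z_k)$ and $\delta_k=u_k'-z_k$. Then
\[
B^ku_k=\lambda\delta_k,\qquad B^ku_{k-1}=\lambda\big(\delta_{k-1}-(z_k-z_{k-1})\big).
\]
By \eqref{expand} and \eqref{P}, the centered call has $\Pi\le(1+\sqrt2)\nm{B^ku_{k-1}}$. So $\nm{\delta_k}_2\le\frac12\nm{\delta_{k-1}-(z_k-z_{k-1})}_2$. Since $\delta_0=0$, the tracking bound \eqref{track} of the appendix holds with $e=0$.

The proof of Lemma~\ref{energy} uses the second line of \eqref{MAPEG} only through that bound. Hence Lemma~\ref{energy} holds for $A'$, and \eqref{stage} holds with $d=\sigma=0$. Step 3 of the proof of Lemma~\ref{solve} then applies with $\bar e_s=0$.

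The point produced by the start-up has $\nm{u'-x^\star}_2\le4R$, so the outer routine has $\nm\Pi_2\le5\mu'R$. By \eqref{reg} for $A'$, its output satisfies $\nm{Au}_2=\lambda\nm{A'u'}_2\le2\mu_\epsilon R\le\epsilon$. It makes $O(\lambda/\mu_\epsilon)$ centered calls. By \eqref{switch}, they cost $O(n+\Vc R/\epsilon)$ oracle calls. Steps 3 and 4 together use $O(1/\mu_\epsilon)$ resolvents. \qed

\subsection{The proof of Theorem~\ref{lower}.}\label{sec:pf2}
We restore general $L$ and take $x^0=0$. Complex spaces are regarded as real Euclidean spaces. Let $A_1,\dots,A_n$ be linear maps on a finite-dimensional complex Hilbert space $H$, and let $b_1,\dots,b_n\in H$. Denote their means by $\bar A$ and $\bar b$. A \emph{span sequence} is a sequence $h_1,\dots,h_{N+1}$ such that, for some indices $i_1,\dots,i_N$,
\[
h_t\in\operatorname{span}\{A_{i_s}h_s-b_{i_s}:s<t\}\qquad\text{for all }t .
\]

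\begin{lemma}[From span sequences to all algorithms]\label{rotate}
Suppose that $\nm{\bar Ah_{N+1}-\bar b}\ge r$ for every span sequence. Then every randomized algorithm with $N$ calls has $\E\nm{Gx}^2\ge0.9r^2$ on some affine problem. This problem is a rotation of the direct sum of $h\mapsto A_ih-b_i$ and finitely many copies of $h\mapsto A_ih$.
\end{lemma}

The proof is in the appendix. Rotations and these direct sums preserve Lipschitz constants, monotonicity, \eqref{profile}, \eqref{TN} and the bounds in Assumption~\ref{A1}.

Let $\mathcal W$ have as orthonormal basis the words of length at most $N$ over $\{1,\dots,n\}$. Let $\ell_i$ prefix the letter $i$ to a word, and let it send words of length $N$ to zero. The \emph{block} $(z,\psi)\in\mathbb C\times[0,\infty)$ is the family $A_i=z+\psi\ell_i$ on $\mathcal W$. The $\ell_i$ are contractions with orthogonal ranges, so
\begin{equation}\label{block}
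\nm{\bar A-z}\le\psi/\sqrt n,\qquad\frac1n\sum_i\nm{(A_i-\bar A)h}^2\le\psi^2\nm h^2 .
\end{equation}
Put $s_0=9\epsilon/R$. Let $P$ be the probability measure on $\R$ with density $s_0/(\pi(s_0^2+\omega^2))$. It satisfies $P(|\omega|>t)\le s_0/t$.

\begin{lemma}[Analytic certificate]\label{cert}
Let $Z$ be bounded and continuous on $\operatorname{Re}s\ge0$ and analytic inside, with $\mu:=Z(s_0)\ge s_0/3$. Let $(z(\omega),\psi(\omega))$ be a bounded measurable family of blocks with $\operatorname{Re}z\ge\mu+\psi/\sqrt n$. With the convention $0/0=0$, put
\[
\chi=\int\frac{|\mu-Z(\ii\omega)-z(\omega)|^2}{\psi(\omega)^2}\,dP(\omega).
\]
If $\chi<\infty$ and $N\chi\le1/2$, then every algorithm with $N$ calls fails to find an $\epsilon$-solution of some monotone affine problem. This problem satisfies Assumption~\ref{A1} with $\sigma_\star=0$ whenever it is $L$-Lipschitz, and its linear part is a rotated direct sum of blocks from the family.
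\end{lemma}

\begin{proof}
Let $F$ be a polynomial of degree at most $N$ in noncommuting variables $X_1,\dots,X_n$. Put $Q_\omega(F)=\nm{F(A_1,\dots,A_n)\varnothing}^2$, where the $A_i$ form the block at $\omega$ and $\varnothing$ is the empty word. The $Q_\omega$ are Hermitian forms on a finite-dimensional space. By Carath\'eodory's theorem, $\int Q_\omega\,dP$ equals a finite convex combination $\sum_kp_kQ_{\omega_k}$.

Take the direct sum of these blocks, and set $h^\star=\frac R2\bigoplus_k\sqrt{p_k}\,\varnothing$ and $b_i=A_ih^\star$. By \eqref{block}, $\bar A$ is $\mu$-strongly monotone. The variance at $h^\star$ is zero.

By induction, every span sequence satisfies $h_{N+1}-h^\star=-F(A_1,\dots,A_n)h^\star$. Here $F$ has constant term $1$, and its monomials have the form $X_{i_{t_r}}\cdots X_{i_{t_1}}$ with $t_1<\dots<t_r$. Expand
\[
F(z+X_1,\dots,z+X_n)=\sum_wF_w(z)X_w .
\]
The words in this sum have the same form, so at most $\binom Nr$ of them have length $r$. Moreover $Q_\omega(F)=\sum_w\psi^{2|w|}|F_w(z)|^2$.

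The scalar polynomial $f(x)=F(x,\dots,x)=\sum_wF_w(z)(x-z)^{|w|}$ has $f(0)=1$. By the Cauchy--Schwarz inequality,
\[
|f(x)|^2\le Q_\omega(F)\big(1+|x-z|^2/\psi^2\big)^N .
\]
The function $f(\mu-Z(s))$ is bounded and analytic, and it equals $1$ at $s_0$. Since $P$ is the harmonic measure of the half-plane at $s_0$, subharmonicity and Jensen's inequality give
\[
0\le\int\log|f(\mu-Z(\ii\omega))|^2\,dP\le\log\int Q_\omega(F)\,dP+N\chi .
\]
So every span sequence has squared residual at least $e^{-1/2}\mu^2R^2/4\ge1.36\epsilon^2$. Lemma~\ref{rotate} completes the proof.
\end{proof}

We now prove the theorem. It suffices to treat finite $n$. Indeed, a finite sum is an expectation, and for large finite $n$ the asserted bound equals the one for $n=\infty$.

\smallskip\noindent\textbf{Step 1 (Scales).} In this subsection let $\lambda_j=2^{-j}L/4$, $a_j=\lambda_jV_n(\lambda_j)$ and $I_j=\sum_{i\le j}a_i$. Then $a_{j+1}\le2a_j$, so $I_{j+1}\le3I_j$. Let $J$ be the largest index with $\lambda_J\ge s_0$ and $I_J\le n\lambda_J$. The index $0$ qualifies.

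We claim that $\Ic\le CI_J$. The integral of $V_n$ over $[\lambda_J,L]$ is at most $3I_J$. If $\lambda_{J+1}<s_0$, the remaining integral is at most $18a_J$. Otherwise it is at most $n\lambda_J<2I_{J+1}\le6I_J$.

\smallskip\noindent\textbf{Step 2 (The function and the blocks).} The function $\zeta(s)=s/(1+\sqrt{1+s^2})$ is analytic on the right half-plane, continuous up to its boundary, and bounded by one. For $\omega\ge0$, both the real and the imaginary part of $\zeta(\ii\omega)$ are nonnegative. For $0\le\omega\le1$, it is purely imaginary with imaginary part at least $\omega/2$. Put
\[
\pi_j=(I_j/I_J)^2,\quad m_j=\pi_j-\pi_{j-1},\quad\omega_j=\lambda_j/\pi_j,\quad Z(s)=\sum_{j=0}^Jm_j\omega_j\,\zeta(s/\omega_j),
\]
with $\pi_{-1}=0$. The $\omega_j$ decrease to $\omega_J=\lambda_J\ge s_0$, and $\sum_jm_j=1$. Hence $s_0/3\le\mu\le s_0/2$. Also $m_j\omega_j\le\min\{\lambda_j,2\lambda_ja_j/I_j\}$, so $|Z|\le2\lambda_0$.

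Write $Z(\ii\omega)=x+\ii y$. If $|\omega|\le\omega_J$, then $x=0$. If $\omega_j<|\omega|\le\omega_{j-1}$, then
\[
0\le x\le x_j:=\frac2{I_j}\sum_{i=j}^J\lambda_ia_i,\qquad|y|\ge\frac{\omega_j\pi_{j-1}}2\ge\frac{\lambda_j}{18}.
\]
With $\psi_j=\lambda_j\sqrt{V_n(\lambda_j)}/36$, choose
\[
(z,\psi)=\begin{cases}
(\mu-\ii y,\ 0),&|\omega|\le\omega_J,\\
(\mu+\psi_j/\sqrt n-\ii y,\ \psi_j),&\omega_j<|\omega|\le\omega_{j-1},\quad1\le j\le J,\\
(\mu+\lambda_0,\ \psi_0),&|\omega|>\omega_0 .
\end{cases}
\]
Since $\psi_j/\sqrt n\le\lambda_j/36$, every block has $\operatorname{Re}z\ge\mu+\psi/\sqrt n$ and $\nm{\bar A}\le L$. A block with $\psi=\psi_j$ satisfies $\nm{\bar Ah}\ge\lambda_j\nm h/36$. For $\lambda\le\lambda_j$, its variance bound $\psi_j^2\nm h^2$ is therefore at most $V(\lambda)\nm{\bar Ah}^2$. For $\lambda\ge\lambda_j$, it is at most $V(\lambda)\lambda^2\nm h^2$. So \eqref{profile} holds.

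\smallskip\noindent\textbf{Step 3 (Bounding $\chi$).} The tail bound for $P$ gives
\[
\frac\chi{s_0}\le\frac2{n\lambda_J}+\frac{9\lambda_0^2}{\psi_0^2\omega_0}+\sum_{j=1}^J\frac{2x_j^2}{\psi_j^2\omega_j},\qquad\text{where}\quad
\psi_j^2\omega_j=\frac{\lambda_j^2a_jI_J^2}{36^2I_j^2}.
\]
The first term is at most $2/I_J$, and the second is at most $Ca_0/I_J^2$. The sequence $\lambda_ia_i$ is nonincreasing, so the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{i=j}^J\lambda_ia_i\Big)^2\le\lambda_ja_j\Big(\sum_{i=j}^J\sqrt{\lambda_ia_i}\Big)^2\le C\lambda_j^2a_j\sum_{i=j}^J2^{-(i-j)/2}a_i .
\]
The sum over $j$ is thus at most $CI_J^{-2}\sum_j\sum_{i\ge j}2^{-(i-j)/2}a_i\le C/I_J$. Hence $\chi\le Cs_0/\Ic$, and Lemma~\ref{cert} gives $N\ge\Ic R/(C\epsilon)$.

\smallskip\noindent\textbf{Step 4 (The additive term).} Let $m=\lfloor\min\{n,\sigma_\star^2/(16\epsilon^2)\}\rfloor$. If $m=0$, Step 3 already suffices. Otherwise split the indices into $m$ groups, each containing a fraction between $1/(2m)$ and $2/m$ of them. On $\mathbb C^m$, put $A_i=LI$, and let $b_i$ be $4\epsilon\sqrt m$ times the unit vector of the group of $i$.

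Then $d=0$, the variance is at most $\sigma_\star^2$, and the solution has norm at most $\sqrt{32}\,\epsilon/L\le R/2$. If $N\le m/2$, every span sequence vanishes in at least $m/2$ coordinates, so its squared residual is at least $2\epsilon^2$. Lemma~\ref{rotate} gives $N>m/2$. This proves Theorem~\ref{lower}.

\smallskip\noindent\textbf{Step 5 (The lower bound in Corollary~\ref{corTN}).} The instance of Step 4 satisfies \eqref{TN}, because $\rho_c\le\rho$. For the leading term, let
\[
r=\min\Big\{\sqrt n,\ \frac1{4L\rho_c},\ \frac{LR}{36\epsilon}\Big\}\ge1,\qquad\lambda=\frac L{4r}\ge s_0,\qquad Z(s)=\lambda\zeta(s/\lambda).
\]
For $|\omega|\le\lambda$, use the noiseless block $(\mu-Z(\ii\omega),0)$. It is monotone, so it satisfies \eqref{TN}. For $|\omega|>\lambda$, use the block $(\mu+2\lambda,r\lambda)$. Its mean is $\lambda$-strongly monotone and $\lambda\ge\rho_cL^2$. All blocks have $\nm{A_i}\le L$, so the second block also satisfies \eqref{TN}. Finally $\chi\le9s_0/(r^2\lambda)\le Cs_0/\Vc_c$, and Lemma~\ref{cert} applies. \qed

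\appendix
\section{The Proofs of Lemmas~\ref{energy}, \ref{scales}, and \ref{rotate}.}

\subsection{The proof of Lemma~\ref{energy}.}
Write $\Delta z_k=z_{k+1}-z_k$ and $f_k=\eta(Gy_k-Gy_{k-1})$. Then $f_0=0$ and $\delta_k=f_k-\eta e_{k-1}$. By Assumption~\ref{A2}, for $k\ge1$,
\[
\nm{f_k}\le(1-\tau)\nm{\Delta z_{k-1}-f_{k-1}-\eta(e_{k-1}-e_{k-2})}.
\]
Since $\E\nm{e_{-1}}^2=\E\nm{e_0}^2$, Minkowski's inequality gives the tracking bound
\begin{equation}\label{track}
|\delta|\le C(|\Delta z|+|e|).
\end{equation}

Let $D_k=\sum_j\alpha_j\nm{z_k^j-z_k}^2$. By convexity,
\[
\Ec_{k+1}(x)\le\Ec_k(x)+\nm{q_k-x}^2-\nm{z_k-x}^2-D_k .
\]
Let $\Gamma_k(x)=\ip{Au_k-Ax,u_k-x}\ge0$. By \eqref{coco} and Young's inequality,
\[
\ip{g_k-Bx,z_k-x}\ge\tfrac12\Gamma_k(x)+\mu\nm{z_k-x}^2-\tfrac1{2\beta}\nm{\delta_k}^2 .
\]
Put $\varepsilon_k=\E[\frac\gamma\beta\nm{\delta_k}^2+\nm{q_k-z_k}^2]$. For $\mathcal F_k$-measurable $x$, the last two inequalities give
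\begin{equation}\label{onestep}
\E\big[D_k+\gamma\Gamma_k(x)+2\gamma\mu\nm{z_k-x}^2+2\gamma\ip{Bx,z_k-x}\big]\le\E[\Ec_k(x)-\Ec_{k+1}(x)]+\varepsilon_k .
\end{equation}

Define
\[
Y=\sum_k\E\Gamma_k(\hat u)+\mu|z-\hat u|^2,\qquad\Dc=\sum_j\alpha_j|q-z^j|^2=\sum_k\E D_k+|q-z|^2 .
\]
We have $|g|^2\le CY$ and $|q-z|^2=\gamma^2(|g|^2+|e|^2)$. Since $\Delta z_k=\sum_j\alpha_j\lambda_j(q_k-z_k^j)$, we also have $|\Delta z|^2\le\Dc$. Sum \eqref{onestep} with $x=\hat u$ and use \eqref{track} to obtain
\[
\Dc+\gamma Y\le\E\Ec_0(\hat u)+C\gamma(\Dc+|e|^2)+C\gamma^2(Y+|e|^2),
\]
where $C$ does not depend on $\gamma$. Since $z_0=u_0+\eta e_{-1}$, we have $\E\Ec_0(\hat u)\le4\Bc$. For a small constant $\gamma$, it follows that $\Dc+Y\le C\Bc$.

This bounds $\sum_k\varepsilon_k$, so \eqref{onestep} gives (a). It also gives all bounds in (b) except the last. For that one, partial sums of \eqref{onestep} give $\E\Ec_k(\hat u)\le C\Bc$. Now $m_0\ge1/2$, and each $z_k^j$ is a convex combination of $z_0^0,\dots,z_k^0$. \qed

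\subsection{The proof of Lemma~\ref{scales}.}
(a) If $0\le k\le k+h<K$, then $z^i_{k+h}-z^i_k$ is a sum of $h$ consecutive terms of $\lambda_i(q-z^i)$. At most $2h$ other indices $k$ give a nonzero difference. By Lemma~\ref{energy}(b),
\[
|U^hz^i-z^i|^2\le h^2\lambda_i^2|q-z^i|^2+Ch\Bc .
\]
For $i\ge j$ we have $h\lambda_i\le1$, so this is at most $CtW_i$. For $i<j$ we use instead
\[
|U^hz^i-z^i|\le2|z^i-q|+2|q-z^j|+|U^hz^j-z^j|\le C\sqrt{t(W_i+W_j)} .
\]
Square, multiply by $m_i$ and sum. The claim follows because $\sum_im_iW_i\le C\Bc\le CW_j$.

(b) Put $r_k=z_k-P_jz_k$. Fix $k$ with $0\le k<K-t$, and let $x=P_jz_k$, so that $Bx=r_k/t$. Sum Lemma~\ref{energy}(a) over the steps $k,\dots,k+t-1$ with this $x$. By convexity,
\[
\Ec_k(x)-\Ec_{k+t}(x)\le2\sum_im_i\ip{z^i_k-z^i_{k+t},\ r_k+z_k^i-z_k}.
\]
Since $z_{k+h}-x=r_k+z_{k+h}-z_k$, we obtain
\[
2\gamma\E\nm{r_k}^2\le\frac{2\gamma}t\sum_{h<t}\E\ip{r_k,z_k-z_{k+h}}
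+2\sum_im_i\E\ip{z^i_k-z^i_{k+t},\ r_k+z^i_k-z_k}+\sum_{h<t}\varepsilon_{k+h}.
\]

Sum over these $k$, and let $r^2$ be the sum of the $\E\nm{r_k}^2$. By (a), the terms containing $r_k$ on the right total at most $Cr\sqrt{tW_j}$. The $\varepsilon$-terms total at most $Ct\Bc$. The remaining terms total at most
\[
2\sum_im_i\,t\lambda_i|q-z^i|\,|z^i-z|\le2t\Dc\le Ct\Bc ,
\]
because $\sum_i\alpha_i|z^i-z|^2\le\Dc$. Therefore $r^2\le CtW_j$.

At most $t$ indices remain. The map $I-P_j$ is nonexpansive and vanishes at $\hat u=0$, so each of them has $\E\nm{r_k}^2\le\E\nm{z_k}^2\le C\Bc$. \qed

\subsection{The proof of Lemma~\ref{rotate}.}
Let $D=10(N+1)\dim H$, and fix a unit vector $f\in\mathbb C^D$. On $H\otimes\mathbb C^D$, define $\hat G_ix=(A_i\otimes I)x-b_i\otimes f$. Give the algorithm the components $O\hat G_iO^\top$, where $O$ is a Haar-distributed real orthogonal map. Fix the internal randomness of the algorithm. Let $x_1,\dots,x_N$ be its queries and $x_{N+1}$ its output.

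Let $\mathcal U$ be the real span of the queries and answers seen so far. Condition on the transcript and on the restriction of $O^\top$ to $\mathcal U$. Then its restriction to $\mathcal U^\perp$ is a uniformly distributed isometry onto $(O^\top\mathcal U)^\perp$. This follows by induction, because each query or answer reveals the image, under $O^\top$ or $O$, of one vector determined by what was revealed before.

So the component of $O^\top x_t$ orthogonal to $O^\top\mathcal U$, if nonzero, has a uniform direction there. On an enlarged probability space, it is a multiple of the projection of a standard Gaussian vector $g_t$ that is independent of the past. Consequently, $O^\top x_t$ lies in the span of $g_1,\dots,g_t$ and the vectors $\hat G_{i_s}O^\top x_s$ with $s<t$.

Let $E\subseteq\mathbb C^D$ be the smallest subspace with $g_1,\dots,g_{N+1}\in H\otimes E$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. The law of $E$ is unitarily invariant and $\dim E\le D/10$, so $\E\nm{\Pi f}^2\ge0.9$.

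The map $I\otimes\Pi$ annihilates every $g_t$ and commutes with every $A_i\otimes I$. By induction, $(I\otimes\Pi)O^\top x_t=h_t\otimes\Pi f$ for a span sequence $(h_t)$. Therefore
\[
\nm{Gx_{N+1}}\ge\nm{\bar Ah_{N+1}-\bar b}\,\nm{\Pi f}\ge r\nm{\Pi f}.
\]
Average the square over $O$ and over the internal randomness, and choose an $O$ that attains at least the average. \qed

\end{document}
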